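\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TS}{TS}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\He}{^{\mathrm H}}
\newcommand{\Fr}{_{\mathrm F}}
\newcommand{\ac}{\mathring a}
\newcommand{\ind}{\mathbf 1}

\title{Blind Demixing of Diffused Graph Signals\\ With Unknown Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A diffused graph signal is the response of a graph filter to an input located on a few nodes. Blind demixing asks for all the filters and inputs behind a sum of $R$ such signals, each with at most $S$ seeding nodes and $L$ taps, on graphs with $N$ nodes. Iglesias Garcia, Segarra and Marques stated a recovery guarantee in a random spectral model, for known supports and $N\gtrsim RS^2(S+L)$. We keep their model and remove the knowledge of the supports. Up to logarithmic and coherence factors, one semidefinite program is exact when $N\gtrsim R(L+S\sqrt L)$. A reweighted version, also computable in polynomial time, is exact when $N\gtrsim RS+R^2L$. The better of these rates matches the number of unknowns if $R$ is bounded, if $S\le\sqrt L$, or if $S\ge RL$. Earlier convex guarantees for unknown supports need $N\gtrsim RSL$. For many sources, we show that no combination of the nuclear and $\ell_{2,1}$ norms improves on that product, and that the term $RS\sqrt L$ is sharp for our first program. The analysis also identifies a centering condition that is missing from the earlier theorem.
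\end{abstract}

\section{Introduction}

Data collected on a network often originate at a few nodes and then spread along the links. Graph signal processing describes the spreading by a graph filter, that is, by a polynomial in a matrix representing the network. When several such processes are superposed and the filters are unknown, separating them is a bilinear inverse problem. Iglesias Garcia, Segarra and Marques \cite{ISM} formulated this problem, lifted it to the recovery of row-sparse rank-one matrices, and proposed minimizing a sum of nuclear and $\ell_{2,1}$ norms. Their main theorem concerns the nuclear norm alone and assumes that the seeding nodes are given. It does not say when those nodes can be found.

\medskip\noindent\textbf{Contributions.} We answer this question in the observation model of \cite{ISM}. The table lists sufficient sizes $N$, omitting logarithmic and coherence factors.
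\begin{center}
\begin{tabular}{llll}
\hline
Result & Measurements & Supports & Sufficient $N$\\ \hline
\cite[Theorem 1]{ISM} (see Remark \ref{R:beta}) & graph Fourier rows & known & $RS^2(S+L)$\\
\cite{JKS} & Gaussian & known & $R(S+L)$\\
\cite{Flinth} & Gaussian & unknown & $RSL$\\
Theorem \ref{T:main}(a) & graph Fourier rows & unknown & $R(L+S\sqrt L)$\\
Theorem \ref{T:main}(b) & graph Fourier rows & unknown & $RS+R^2L$\\ \hline
\end{tabular}
\end{center}
Recovery is exact. The inputs need not have a dominant entry, and their nonzero entries may be arbitrarily small. The ratio between the strongest and weakest source does not enter part (a) and enters part (b) only logarithmically. Proposition \ref{P:lower} shows that a change of objective is needed to obtain these rates.

\medskip\noindent\textbf{Target applications.} In tracing rumors, epidemics or neural activity, the location of the seeds is often the quantity of interest. The gain over $RSL$ matters when there are many seeds and the diffusion lasts many steps. The results here are theoretical and concern noiseless observations.

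\medskip\noindent\textbf{Related work.} Lifting was introduced for blind deconvolution in \cite{ARR} and applied to graph filters in \cite{SMMR}. For demixing with known Gaussian subspaces, the rate in \cite{LS} is quadratic in $R$ and the rate in \cite{JKS} is linear. For unknown supports, the guarantees for $\ell_1$ minimization \cite{SparseLift} and $\ell_{2,1}$ minimization \cite{Flinth} scale with $SL$ per source. Oymak et al.\ \cite{Oymak} showed, for several measurement ensembles, that adding norms does not improve the order achieved by the best single one. Proposition \ref{P:lower} follows their line of argument.

Additive rates are known for a single source under further hypotheses. The algorithm of \cite{LLJB} needs peaked vectors and a projection onto a nonconvex set, while \cite{BR} needs nested measurements. On graphs, \cite{YM} recovers unknown supports from many outputs of one invertible filter. We observe only one mixture.

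Our relaxation modifies the semidefinite bound proposed for dictionary learning by Bach, Mairal and Ponce \cite{BMP}, which is related to the sparse PCA relaxation of \cite{DSPCA}. We add a row penalty to accommodate arbitrary amplitudes. The proofs use the golfing scheme \cite{Gross} with the dual frames of \cite{LS,JKS}, spectral flatness as in \cite{ARR,LLJB}, alternating updates on fresh samples \cite{JNS}, and truncated means \cite{BCL}. The main additional ingredients are an entrywise estimate for the Gram matrix of the dual certificate and a spectral step that finds a filter before any of its seeds is located.

\medskip\noindent\textbf{Paper outline.} Section \ref{S:fund} describes the model and Section \ref{S:alg} the recovery methods. Section \ref{S:main} states the main theorem, which is proved in the Appendix. Section \ref{S:lower} gives the lower bounds.\footnote{\textbf{Notation:} $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,1}$ sums the norms of the rows. We put $\langle A,B\rangle=\tr A\He B$. A subscript $\Omega$ sets to zero the entries or rows outside $\Omega$. In the proofs, $\lesssim$ hides only absolute constants.}

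\section{Graph Filtering Preliminaries}\label{S:fund}

\subsection{Shift operators and filters}
Source $i\in[R]$ lives on a graph with a known normal shift operator $\mathbf S_i\in\C^{N\times N}$ whose eigenvalues are distinct. We scale its graph Fourier transform $U_i$ so that $U_i\He U_i=NI$ and $U_i\mathbf S_iU_i^{-1}$ is diagonal. A filter with $L_i$ taps is a polynomial of degree less than $L_i$ in $\mathbf S_i$. Its frequency response lies in the range of the $N\times L_i$ Vandermonde matrix of the eigenvalues. As in \cite{ISM}, we express the taps in an orthonormal basis $\Psi_i$ of that range. The rows $\psi_{i,n}^\top$ of $\Psi_i$ then satisfy $\sum_n\psi_{i,n}\psi_{i,n}\He=I$.

\subsection{Spectral observation model}
Write the $i$th input as $\sigma_ix_i$ and its taps as $\bar h_i$, where $\sigma_i>0$ and $\|x_i\|=\|h_i\|=1$. Let $\Omega_i$ be the support of $x_i$, and suppose $|\Omega_i|\le S$ and $L_i\le L$. The model of \cite{ISM} is $y=\sum_i\sigma_i\diag(\Psi_i\bar h_i)\widetilde U_ix_i$, where the rows $a_{i,n}\He$ of $\widetilde U_i$ are drawn uniformly from the rows of $U_i$, independently over $(i,n)$. Equivalently,
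\begin{equation}\label{E:model}
y=\sum_{i=1}^R\A_i(Z_i^\star),\qquad Z_i^\star=\sigma_ix_ih_i\He,\qquad [\A_i(Z)]_n=a_{i,n}\He Z\psi_{i,n}.
\end{equation}
The adjoint is $\A_i^*(\lambda)=\sum_n\lambda_na_{i,n}\psi_{i,n}\He$, and $\|\A_i\|\le\sqrt N$.

The sampled rows are not centered. Put $m_i=\E a_{i,n}$ and $\ac_{i,n}=a_{i,n}-m_i$. Orthogonality of the rows of $U_i$ gives
\begin{equation}\label{E:rows}
m_i\He a_{i,n}=\|m_i\|^2=1,\qquad \E\, a_{i,n}a_{i,n}\He=I,\qquad \E\,\ac_{i,n}a_{i,n}\He=\E\,\ac_{i,n}\ac_{i,n}\He=I-m_im_i\He .
\end{equation}

\section{Blind Demixing With Unknown Supports}\label{S:alg}

\subsection{Convex relaxation}
The nuclear norm of $Z$ is the least value of $\frac12(\tr X+\tr H)$ over positive semidefinite block matrices with diagonal blocks $X,H$ and off-diagonal block $Z$. We impose sparsity on $X$. For $\tau,w\ge0$ and sets $K_i\subset[N]$, let
\[
f_i(X)=\tr X+2\tau\|X\|_{2,1}+\tau^2\|X\|_1+w\sum_{j\notin K_i}X_{jj},
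\]
and solve, over complex matrices,
\begin{equation}\label{E:sdp}
\min\ \frac12\sum_{i=1}^R\big(f_i(X_i)+\tr H_i\big)\quad\text{s. to}\quad
\begin{bmatrix}X_i&Z_i\\ Z_i\He&H_i\end{bmatrix}\succeq0\ \ \forall i,\qquad \sum_{i=1}^R\A_i(Z_i)=y .
\end{equation}
This is a semidefinite program of polynomial size. We call it \emph{exact} if it has a minimizer and every minimizer has $Z_i=Z_i^\star$ for all $i$. When $w=0$ the sets $K_i$ play no role.

\subsection{Algorithmic choice of the weights}\label{SS:alg}
The following polynomial-time procedure computes sets $K_i$ from $y$. Its parameters are $S$, a confidence level $\alpha\ge1$, a bound $\mu$ on the coherences of Section \ref{S:main}, and bounds $0<\sigma_-\le\sigma_i\le\sigma_+$. Put
\begin{gather*}
\kappa=\sigma_+/\sigma_-,\qquad J=\lceil\log_2(2\kappa N^9)\rceil,\qquad P=3J,\qquad \ell=\alpha\log N,\\
h_*=\mu/\sqrt N,\qquad \psi_*=\mu\sqrt{L/N},\qquad V=\mu^2RP .
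\end{gather*}
Assign each $n\in[N]$, independently and uniformly, to one of $P$ batches $\Gamma_1,\dots,\Gamma_P$, and define
\begin{equation}\label{E:frame}
D_{i,p}=\sum_{n\in\Gamma_p}\psi_{i,n}\psi_{i,n}\He,\qquad \phi_{i,n}=D_{i,p}^{-1}\psi_{i,n}\quad(n\in\Gamma_p).
\end{equation}
Let $\clip_t$ project each entry onto the disc of radius $t$. Define the truncated sum $\TS_v\{z_n\}=\sum_nz_n\ind\{\|z_n\|^2\le v/\ell\}$.

Start with $\tilde Z_i=0$ and $\epsilon=\sigma_+$, and run $J$ stages. Each stage takes three unused batches $\Gamma',\Gamma'',\Gamma'''$, forms $r=y-\sum_k\A_k(\tilde Z_k)$, and performs the following steps for every source. We omit the index $i$.
\begin{itemize}
\item[1a)] \emph{Filter of a strong source.} If $\|\tilde Z\|\Fr>11\epsilon$, let $\tilde x$ be a unit vector spanning the range of $\tilde Z$, and let $z=N^{-1}U\He\clip_\mu(U\tilde x)$. Set $\tilde h=g/\|g\|$, where
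\[
g=\tilde Z\He(I-mm\He)z+\TS_{768V\psi_*^2\epsilon^2}\{\bar r_n(\ac_n\He z)\phi_n\}_{n\in\Gamma'} .
\]
\item[1b)] \emph{Filter of a weak source.} Otherwise put $r_*=C_1\epsilon\mu h_*\sqrt R$, with $C_1\ge24$ a large absolute constant, and
\[
G'=\sum_{n\in\Gamma'}\clip_{r_*}\big(r_n+a_n\He\tilde Z\psi_n\big)\,\ac_n\phi_n\He .
\]
Form $G''$ likewise from $\Gamma''$. Let $\tilde h$ be a leading right singular vector of $(G')\He G''$.
\item[2)] \emph{Input.} For $n\in\Gamma'''$ put $\tilde\pi_n=P\clip_{h_*}(\psi_n\He\tilde h)$, and let $d=\sum_{n\in\Gamma'''}\tilde\pi_n\psi_n$. Compute
\[
u_j=[\tilde Zd]_j+\TS_{48Vh_*^2\epsilon^2}\{\tilde\pi_nr_n[\ac_n]_j\}_{n\in\Gamma'''},\qquad j\in[N].
\]
Let $u^{(S)}$ retain the $S$ entries of $u$ of largest modulus. The new estimate is $u^{(S)}\tilde h\He/\max\{\tilde h\He d,1/16\}$.
\end{itemize}
At the end of the stage, replace all the estimates and halve $\epsilon$. After the last stage, let $K_i$ index the rows of $\tilde Z_i$ whose norm exceeds $\epsilon$.

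\section{Exact Blind Demixing Via Semidefinite Programming}\label{S:main}

The guarantees depend on how concentrated the graphs and signals are in frequency. Let $s_i$ be the vector of complex signs of $x_i$, equal to zero off $\Omega_i$. Define
\begin{gather*}
\mu_{\max}^2=\max_{i,n}\frac N{L_i}\|\psi_{i,n}\|^2,\qquad \mu_h^2=N\max_{i,n}|h_i\He\psi_{i,n}|^2,\qquad \beta=\sqrt S\max_i\|m_i\|_\infty,\\
\mu_u=\max_i\max\big\{\|U_i\|_\infty,\ \|U_ix_i\|_\infty,\ S^{-1/2}\|U_is_i\|_\infty,\ \|U_i(m_i)_{\Omega_i}\|_\infty\big\}.
\end{gather*}
The three coherences $\mu_{\max},\mu_h,\mu_u$ are at least one. The first is that of \cite{ISM}, and the second is at most its namesake there.

\subsection{Assumptions and scope}
We retain assumptions (AS1) and (AS3) of \cite{ISM}, namely normal shifts with distinct eigenvalues and the model \eqref{E:model}. We drop (AS2), the knowledge of the supports. The graphs, filters and inputs are arbitrary but fixed before the rows are drawn. We also require $\beta$ to be small.

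\begin{remark}[A centering condition is needed]\label{R:beta}
Take $R=2$, $S=L=1$ and two circulant shifts, with $U_1=U_2$ the DFT matrix. Seed both inputs at the node whose DFT column is all ones, and let $h_1=h_2=1$. Then $y_n=(\sigma_1+\sigma_2)/\sqrt N$ for every $n$, so no method separates the sources, even with known supports. Here $\beta=1$. The bounds in \cite[Theorem 1]{ISM} would give recovery for large $N$, so that theorem also needs an extra hypothesis. The proof of its Lemma 2 applies Bernstein's inequality to cross terms whose mean need not vanish.
\end{remark}

\begin{remark}[Typical values]\label{R:typ}
The model depends on the signs chosen for the eigenvectors, although the graph does not. For any graphs and random signs, Hoeffding's inequality gives, with high probability, $\|m_i\|_\infty\lesssim\sqrt{\log N/N}$ and $\|U_i(m_i)_{\Omega_i}\|_\infty\lesssim\sqrt{\log N}$. The conditions on $\beta$ below then follow from the conditions on $N$. If the entries of the inputs also have independent random signs, with any supports and magnitudes, the same inequality gives $\mu_u^2\lesssim\max_i\|U_i\|_\infty^2\log N$.
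\end{remark}

\subsection{Main result}

\begin{theorem}\label{T:main}
There are absolute constants $C,c>0$ such that, for $N\ge2$ and $\alpha\ge1$, each of the following holds with probability at least $1-N^{-\alpha}$.
\begin{itemize}
\item[(a)] Program \eqref{E:sdp} with $\tau=S^{-1/2}$ and $w=0$ is exact, provided that $\beta\le c$ and
\begin{equation}\label{E:a}
N\ge C\alpha\mu_u^2R\big(\mu_{\max}^2L+\mu_h^2S+\mu_{\max}\mu_hS\sqrt L\big)\log^2N .
\end{equation}
\item[(b)] Let $\mu\ge\max\{\mu_u,\mu_h,\mu_{\max}\}$ and $\Lambda=\alpha\log N\log(\kappa N)$. Program \eqref{E:sdp} with $\tau=S^{-1/2}$, $w=N^4$ and the sets $K_i$ of Section \ref{SS:alg} is exact, provided that $\beta\sqrt R\le c$ and
\begin{equation}\label{E:b}
N\ge C\big(\mu^4\Lambda\,RS+\mu^8\Lambda^2R^2L\big).
\end{equation}
\item[(c)] If the supports are known, $(Z_i^\star)$ is the unique minimizer of $\sum_i\|Z_i\|_*$ among tuples with rows in those supports that reproduce $y$, provided that $\beta\le c$ and
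\begin{equation}\label{E:c}
N\ge C\alpha\mu_u^2R\big(\mu_{\max}^2L+\mu_h^2S\big)\log^2N .
\end{equation}
\end{itemize}
\end{theorem}
\noindent The proof is in the Appendix.

To compare with \cite{ISM}, take $S=\max_i|\Omega_i|$ and $L=\max_iL_i$. One of the three conditions in their theorem reads
\[
N\ge C(\alpha+\log R)\,R\,(\rho_{\max}+1)^2\max\{\mu_{\max}^2L,\mu_h^2S\}\log^2N,
\]
where $\rho_{\max}$ is the largest energy of $|\Omega_i|$ entries in a row of some $U_i$. We have $\rho_{\max}\ge S$ by averaging over rows, and $\rho_{\max}\ge\mu_u^2$ by Cauchy--Schwarz. Also $2\mu_{\max}\mu_hS\sqrt L\le\sqrt S(\mu_{\max}^2L+\mu_h^2S)$. Thus, up to an absolute constant, the threshold \eqref{E:a} for unknown supports is smaller than theirs for known supports by a factor of at least $S^{1/2}$, whatever the coherences. Part (c) is a by-product that brings the order obtained in \cite{JKS} to this model.

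Suppose now that the coherences and $\log\kappa$ are polylogarithmic. Up to logarithms, parts (a) and (b) together give polynomial-time recovery from
\[
N\gtrsim R(S+L)+\min\{RS\sqrt L,\ R^2L\}.
\]
The first term is the order of the number of unknowns when the supports are given.

\section{Limits of the Convex Relaxations}\label{S:lower}

The program proposed in \cite{ISM} for unknown supports, taken here over complex matrices, is
\begin{equation}\label{E:old}
\min\ \sum_i\big(\eta_i\|Z_i\|_*+\theta_i\|Z_i\|_{2,1}\big)\quad\text{s. to}\quad\sum_i\A_i(Z_i)=y .
\end{equation}
The next result allows the weights to depend on the data and even on the true signals.

\begin{proposition}\label{P:lower}
Suppose that $L_i=L$, that $\|\psi_{i,n}\|^2=L/N$ for all $i,n$, that each $x_i$ has exactly $S$ nonzero entries of equal modulus, and that $\beta^2R\le1$. Put
\[
p(D)=\frac8R+\frac{8N}{RSD}+N\Big(\frac{2e}{\sqrt L}\Big)^{R/2}.
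\]
The probability that $(Z_i^\star)$ solves \eqref{E:old} for some nonnegative weights, not all zero, is at most $p(L)$. The probability that it is part of a solution of \eqref{E:sdp} with $w=0$ for some $\tau\ge0$ is at most $p(\sqrt L)$.
\end{proposition}

\begin{proof}
Optimality gives a $\lambda$ such that each $Y_i=\A_i^*(\lambda)$ is a subgradient of the $i$th penalty at $Z_i^\star$. We claim that
\begin{equation}\label{E:sub}
\re\langle Y_i,x_ih_i\He\rangle\ge\eta_i+\theta_i\sqrt S,\qquad \|Y_i\|\Fr\le\sqrt L\big(\eta_i+\theta_i\sqrt{N/D}\big).
\end{equation}
For \eqref{E:old} this holds with $D=L$, because subgradients of the two norms have Frobenius norm at most $\sqrt L$ and $\sqrt N$.

For \eqref{E:sdp} take $\eta_i=1$, $\theta_i=\tau$ and $D=\sqrt L$, and omit $i$. Minimizing over $X,H$ defines a finite, convex, positively homogeneous penalty $\|Z\|_\tau$. With $q=x+\tau s$ we have $f(X)\ge q\He Xq$ for $X\succeq0$. Hence $\|Z\|_\tau\ge\re q\He Zh$, which gives the first inequality. A subgradient satisfies $\re\langle Y,Z\rangle\le\|Z\|_\tau$ for all $Z$. Choosing $X=YY\He$, $Z=XY$ and $H=Y\He XY$ yields
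\[
\|X\|\Fr^2\le f(X)\le(\sqrt L+2\tau\sqrt N+\tau^2N)\|X\|\Fr .
\]
Since $\|Y\|\Fr^2\le\sqrt L\|X\|\Fr$, the second inequality follows.

Next define $\zeta_{i,n}=\frac NL\sum_{n'\ne n}\ind\{a_{i,n'}=a_{i,n}\}|\psi_{i,n}\He\psi_{i,n'}|$. Distinct rows of $U_i$ are orthogonal, so $\|Y_i\|\Fr^2\ge L\sum_n|\lambda_n|^2(1-\zeta_{i,n})$. Given $(a_{i,n})_i$, the sum $\sum_i\zeta_{i,n}$ consists of independent terms in $[0,1]$. Its mean is at most $R/\sqrt L$, because $\sum_{n'}|\psi_{i,n}\He\psi_{i,n'}|\le\sqrt N\|\psi_{i,n}\|=\sqrt L$. By Chernoff's bound, $\max_n\sum_i\zeta_{i,n}\le R/2$ except with probability $N(2e/\sqrt L)^{R/2}$. On this event, the inequality $\sqrt{(1-t)_+}\ge1-t$ for $t\ge0$ gives $\sum_i\|Y_i\|\Fr\ge\frac R2\sqrt L\|\lambda\|$.

Let $y^0=\sum_i\A_i(x_ih_i\He)$. Summing \eqref{E:sub},
\[
\sum_i(\eta_i+\theta_i\sqrt S)\le\|\lambda\|\|y^0\|\le\frac{2\|y^0\|}R\sum_i\big(\eta_i+\theta_i\sqrt{N/D}\big).
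\]
This forces $\|y^0\|^2\ge R^2/(4\max\{1,N/(SD)\})$. But $\E\|y^0\|^2\le R+R^2\beta^2\le2R$, and Markov's inequality completes the proof.
\end{proof}

For example, take directed cycles, filters with $\mu_h^2\lesssim\log N$, and random signs as in Remark \ref{R:typ}. Let $R\asymp N^{0.1}$, $S\asymp N^{0.5}$ and $L\asymp N^{0.6}$. With probability tending to one, \eqref{E:sdp} with $\tau=S^{-1/2}$ and $w=0$ is exact, while \eqref{E:old} fails for every choice of weights.

\section{Conclusions}

In the model of \cite{ISM}, the seeds, their values and the filters can all be recovered in polynomial time well below the product rate $RSL$. For incoherent instances, not knowing the supports costs only logarithmic factors when $R$ is bounded, $S\le\sqrt L$ or $S\ge RL$. Two questions remain open. One is whether an efficient method reaches $R(S+L)$ for large $R$ and $\sqrt L\ll S\ll RL$. The other is whether the random rows in \eqref{E:model} can be dispensed with, since our theorem, like that of \cite{ISM}, does not cover deterministic mixtures in the vertex domain.

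\appendix[Proof of Theorem \ref{T:main}]

Lemma \ref{L:suff} reduces exactness to the existence of a dual certificate. Lemmas \ref{L:part}--\ref{L:gram} construct and estimate it, Lemma \ref{L:loc} analyzes the sets $K_i$, and the last subsection combines these results.

Put $\ell=\alpha\log N$. For parts (a) and (c), let
\[
P=\lceil6\log N\rceil,\qquad h_*=\mu_h/\sqrt N,\qquad \psi_*=\mu_{\max}\sqrt{L/N},\qquad V=\mu_u^2RP .
\]
For part (b), use the values in Section \ref{SS:alg} and read $\mu$ for each coherence. This is legitimate because the coherences serve only as upper bounds. In all cases $\beta$ and $\delta$, where
\[
\delta^2=V\ell\,(\psi_*^2+Sh_*^2),
\]
can be made smaller than any given absolute constant by choosing $c$ and $C$. Note that $RP\ell(S+L)\le\delta^2N$, so $N$ is large.

We use two concentration inequalities.
\begin{itemize}
\item \emph{Bernstein--Freedman} \cite{Tropp,TroppF}. Let $M_n$ be $d_1\times d_2$ martingale differences with $\|M_n\|\le b$. Suppose the sums of the conditional expectations of $M_nM_n\He$ and of $M_n\He M_n$ have norm at most $v$. Then $\Pr(\|\sum_nM_n\|\ge t)\le(d_1+d_2)\exp(-t^2/(2v+2bt/3))$.
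\item \emph{Chernoff} \cite{Tropp}. If independent positive semidefinite $d\times d$ matrices have norm at most $b$ and their sum has mean $\succeq\nu I$, then the sum is $\succeq\nu I/2$ except with probability $de^{-\nu/(8b)}$.
\end{itemize}
In our dimensions, the first gives $\|\sum_nM_n\|\lesssim\sqrt{v\ell}+b\ell$ except with probability $N^{-10\alpha}$. We write ``w.h.p.'' for statements that hold outside $O(N^3)$ events of at most this probability. Centering a summand does not increase its second moments and at most doubles $b$. The index $i$ is omitted when one source is considered.

Let $T_i=\{bh_i\He+x_ig\He:\ b=b_{\Omega_i},\ g\in\C^{L_i}\}$. The orthogonal projection onto this space is
\[
\PT M=(I_\Omega-xx\He)Mhh\He+xx\He M .
\]
Let $\A$ denote the map $(W_i)\mapsto\sum_i\A_i(W_i)$ on $T_1\times\dots\times T_R$.

\subsection{Sufficient conditions}
Assume that $w=0$ or $K\subset\Omega$. Define
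\[
q=x+\tau s,\qquad Q_0=I-xx\He+qq\He+wI_{K^c},\qquad \gamma=(x\He Q_0x)^{1/2},\qquad \hat q=Q_0x/\gamma .
\]
With $\gamma_0=1+\tau\|x\|_1$, we have $\gamma^2=\gamma_0^2+w\|x_{K^c}\|^2=f(xx\He)$ and $\hat q=(\gamma_0q+wx_{K^c})/\gamma$. In particular $\hat q$ is supported on $\Omega$, $x\He\hat q=\gamma$, and $\hat q=q$ if $w=0$. For $\tau=S^{-1/2}$ we have $\|q\|\le2$, and
\begin{equation}\label{E:qhat}
w=N^4,\quad \|x_{K^c}\|\le N^{-8}\quad\Longrightarrow\quad\|\hat q-q\|\le N^{-12}+N^{-4}\le N^{-3}.
\end{equation}

\begin{lemma}\label{L:suff}
Suppose that $\A$ is injective and $\|\hat q_i\|\le3$ for all $i$. Suppose there is a $\lambda$ such that, for every source, $Y=\A_i^*(\lambda)=\hat qh\He+E$ with $\PT E=0$ and
\begin{equation}\label{E:cert}
\|E_\Omega\|\le\tfrac12,\qquad \|Eh\|_\infty\le\tfrac\tau3,\qquad E_{\Omega^c}E_{\Omega^c}\He\preceq\tfrac14\big((1+w)I_{\Omega^c}+\Theta\big),
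\end{equation}
where $\Theta$ is Hermitian, supported on $\Omega^c\times\Omega^c$, and $\|\Theta\|_\infty\le\tau^2$. Then \eqref{E:sdp} is exact. For the program in part (c), it suffices to have injectivity and such a decomposition with $\hat q=x$ and $\|E_\Omega\|\le\frac12$.
\end{lemma}

\begin{proof}
Since $\PT E=0$, we have $E\He x=0$, and $u=Eh$ vanishes on $\Omega$. Put $Q=Q_0+u\hat q\He+\hat qu\He+\Theta/2$. Then
\[
Q=I+wI_{K^c}+B+B\He+(\tau^2ss\He+\Theta/2),\qquad B=\tau sx\He+u\hat q\He .
\]
The rows of $B$ have norm at most $\tau$, and the matrix in parentheses has entries of modulus at most $\tau^2$. Hence $\langle Q,X\rangle\le f(X)$ for Hermitian $X$. Also $Y\He x=\gamma h$ and $Qx=\gamma Yh$, so $x$ lies in the kernel of
\[
Q-YY\He=Q_0-\hat q\hat q\He+\Theta/2-EE\He .
\]
For $v\perp x$,
\begin{align*}
v\He(Q_0-\hat q\hat q\He)v&=\min_{t\in\C}\,(v-tx)\He Q_0(v-tx)\ge\|v\|^2+w\|v_{\Omega^c}\|^2,\\
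\|E\He v\|^2&\le2\|E_\Omega\He v\|^2+2\|E_{\Omega^c}\He v\|^2\le\tfrac12\big(\|v\|^2+w\|v_{\Omega^c}\|^2+v\He\Theta v\big).
\end{align*}
Thus $Q-YY\He\succeq0$, with kernel spanned by $x$. By the Schur complement, $M=\big[\begin{smallmatrix}Q&-Y\\-Y\He&I\end{smallmatrix}\big]$ is positive semidefinite, with kernel spanned by $k=\big[\begin{smallmatrix}x\\ \gamma h\end{smallmatrix}\big]$.

At feasible block matrices $\Xi_i$, the objective is therefore at least
\[
\sum_i\Big(\re\langle Y_i,Z_i\rangle+\tfrac12\langle M_i,\Xi_i\rangle\Big)\ge\re\langle\lambda,y\rangle=\sum_i\sigma_i\gamma_i .
\]
This value is attained at $\Xi_i=(\sigma_i/\gamma_i)k_ik_i\He$. Every minimizer has $\langle M_i,\Xi_i\rangle=0$, so each $Z_i$ is a multiple of $x_ih_i\He$. Injectivity gives $Z_i=Z_i^\star$. For part (c), repeat the argument with $\tau=w=0$ and the coordinates outside $\Omega$ deleted.
\end{proof}

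\subsection{Partition and local injectivity}
Draw the batches as in Section \ref{SS:alg}, independently of the rows. In parts (a) and (c) they are used only in the proof.

\begin{lemma}\label{L:part}
W.h.p., for every source and batch, $\frac1{4P}I\preceq D_p\preceq\frac4PI$, and there are scalars $\pi_n$ with
\[
\sum_{n\in\Gamma_p}\pi_n\psi_n\He=h\He,\qquad |\pi_n|\lesssim Ph_*,\qquad \sum_{n\in\Gamma_p}|\pi_n|^2\lesssim P .
\]
\end{lemma}

\begin{proof}
The set $\Gamma_p$ has the law of $\Gamma^1\cup\Gamma^2$, where each index enters each of the two sets independently with probability $\vartheta$ and $2\vartheta-\vartheta^2=1/P$. Thus $1/(2P)\le\vartheta\le1/P$. Put $D^{(j)}=\vartheta^{-1}\sum_{n\in\Gamma^j}\psi_n\psi_n\He$. Bernstein's inequality gives $\|D^{(j)}-I\|\lesssim\sqrt{P\ell}\,\psi_*+P\ell\psi_*^2\lesssim\delta$. The bounds on $D_p$ follow from $\vartheta D^{(1)}\preceq D_p\preceq\vartheta(D^{(1)}+D^{(2)})$.

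Let $z=(D^{(2)})^{-1}(I-D^{(1)})h$ and
\[
\pi_n=\vartheta^{-1}\big(\ind\{n\in\Gamma^1\}h\He\psi_n+\ind\{n\in\Gamma^2\}z\He\psi_n\big).
\]
Then $\sum_n\pi_n\psi_n\He=h\He D^{(1)}+z\He D^{(2)}=h\He$, and $\sum_n|\pi_n|^2\lesssim P$ because $\|z\|\le1$. Given $\Gamma^2$, each $\psi_n\He z$ is a sum of independent centered terms, with $v\lesssim P\psi_*^2h_*^2$ and $b\lesssim P\psi_*^2h_*$. Hence $|\psi_n\He z|\lesssim\delta h_*$, which bounds $|\pi_n|$.
\end{proof}

From now on we fix such a partition. By \eqref{E:frame},
\begin{equation}\label{E:dual}
\sum_{n\in\Gamma_p}\phi_n\psi_n\He=I,\qquad \sum_{n\in\Gamma_p}\phi_n\phi_n\He\preceq4PI,\qquad \|\phi_n\|\le4P\psi_* .
\end{equation}

\begin{lemma}\label{L:inj}
W.h.p., the least singular value of $\A$ is at least $1/2$.
\end{lemma}

\begin{proof}
The operator $\A^*\A$ is a sum of $N$ independent positive semidefinite operators. The $n$th has norm
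\[
\sum_i\|\mathcal P_{T_i}(a_{i,n}\psi_{i,n}\He)\|\Fr^2\le R\mu_u^2(Sh_*^2+\psi_*^2)\le\delta^2/\ell .
\]
A second moment is at least the variance, and $\|(m_i)_{\Omega_i}\|\le\beta$. Hence \eqref{E:rows} gives
\[
\E\|\A(W)\|^2\ge\sum_i\|(I-m_im_i\He)W_i\|\Fr^2\ge(1-\beta^2)\sum_i\|W_i\|\Fr^2 .
\]
Apply Chernoff's inequality with $\nu=1/2$.
\end{proof}

\subsection{Dual certificate}
Call a representation $W=bh\He+xg\He$, with $b$ supported on $\Omega$, \emph{$\epsilon$-flat} if
\[
\|b\|\le\epsilon,\qquad\|g\|\le\epsilon,\qquad \|Ub\|_\infty\le\mu_u\epsilon,\qquad \max_{n\in[N]}|g\He\phi_n|\le Ph_*\epsilon .
\]
The initial residual $W_0=qh\He$ is $2$-flat. In part (c) we take $q=x$. Given residuals $W_{i,p-1}=b_ih_i\He+x_ig_i\He$, define for $n\in\Gamma_p$
\[
v_{i,n}=\pi_{i,n}b_i+(g_i\He\phi_{i,n})x_i,\qquad \lambda^0_n=\sum_{k=1}^R\ac_{k,n}\He v_{k,n},\qquad \xi_{i,n}=\lambda_n^0a_{i,n}-(I-m_im_i\He)v_{i,n}.
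\]
By \eqref{E:rows}, $\xi_{i,n}$ is centered given the earlier batches. Using centered rows in $\lambda_n^0$ is what removes the mean of the cross terms. Since $\sum_{n\in\Gamma_p}v_n\psi_n\He=W_{p-1}$,
\begin{equation}\label{E:step}
\sum_{n\in\Gamma_p}\lambda^0_na_n\psi_n\He=W_{p-1}-mm\He W_{p-1}+F_p,\qquad F_p=\sum_{n\in\Gamma_p}\xi_n\psi_n\He .
\end{equation}
The next residual is $W_p=\PT(mm\He W_{p-1}-F_p)$, represented as in the proof below. If some $W_{i,p}$ is not $2^{1-p}$-flat, we stop and set all later $v_{i,n}$ to zero.

We record moment bounds for batch $p$, conditional on the earlier batches, with $\epsilon=2^{2-p}$. The numbers $t_{k,n}=\epsilon|\pi_{k,n}|+|g_k\He\phi_{k,n}|$ satisfy $t_{k,n}\lesssim\epsilon Ph_*$ and $\sum_{n\in\Gamma_p}t_{k,n}^2\lesssim\epsilon^2P$. The terms of $\lambda_n^0$ are independent, centered and bounded by $2\mu_ut_{k,n}$. Hence $\E[|\lambda_n^0|^2\mid a_{i,n}]\le\nu_n:=4\mu_u^2\sum_kt_{k,n}^2$, and
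\begin{gather}
\E\,\xi_n\xi_n\He\preceq\nu_nI,\qquad \sum_{n\in\Gamma_p}\nu_n\lesssim\epsilon^2V,\qquad \Big\|\sum_{n\in\Gamma_p}\nu_n\psi_n\psi_n\He\Big\|\lesssim\epsilon^2Vh_*^2,\label{E:var}\\
|\lambda_n^0|\lesssim\epsilon Vh_*/\mu_u,\qquad |z\He\xi_n|\lesssim\epsilon Vh_*\|Uz\|_\infty/\mu_u\quad\text{for all }z.\label{E:sup}
\end{gather}
After stopping, these hold with $\nu_n=0$. They therefore hold surely.

\begin{lemma}\label{L:golf}
W.h.p.\ the construction never stops, and $F=\sum_pF_p$ satisfies $\|F_\Omega\|\lesssim\delta$ and $\|Fh\|_\infty\lesssim\delta/\sqrt S$.
\end{lemma}

\begin{proof}
Condition on the batches before $p$. For $(F_p)_\Omega$, Bernstein's inequality applies with $v\lesssim\epsilon^2V(\psi_*^2+Sh_*^2)$ and $b\lesssim\epsilon Vh_*\psi_*\sqrt S$. It gives $\|(F_p)_\Omega\|\lesssim\epsilon\delta$. For fixed vectors $z,d$ it also gives
\[
|z\He F_pd|\lesssim\epsilon h_*\Big(\sqrt{V\ell}\,\|z\|\|d\|+V\ell\,\mu_u^{-1}\|Uz\|_\infty\max_n|\psi_n\He d|\Big).
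\]
We use three families of pairs $(z,d)$.
\begin{itemize}
\item Coordinate vectors $z$ and $d=h$ give $\|F_ph\|_\infty\lesssim\epsilon\delta/\sqrt S$.
\item If $z\He$ is a row of $U$ restricted to $\Omega$, then $\|z\|\le\mu_u\sqrt S$ and $\|Uz\|_\infty\le\mu_u^2S$. With $d=h$ this gives $\|U(F_ph)_\Omega\|_\infty\lesssim\mu_u\epsilon\delta$.
\item The pairs $(x,\phi_n)$ give $\max_{n\in[N]}|x\He F_p\phi_n|\lesssim Ph_*\epsilon\delta$.
\end{itemize}
So $\PT F_p$, represented by $b'=(F_ph)_\Omega-(x\He F_ph)x$ and $g'=F_p\He x$, is $O(\delta\epsilon)$-flat. The matrix $\PT(mm\He W_{p-1})$ is represented by
\[
b''=(m\He b)m_\Omega+(m\He x)(g\He h)\big(m_\Omega-(x\He m)x\big),\qquad g''=|m\He x|^2g .
\]
It is $3\beta\epsilon$-flat, since $\|m_\Omega\|\le\beta$ and $\|Um_\Omega\|_\infty\le\mu_u$. Hence $W_p$ is $\epsilon/2$-flat for small $\delta$ and $\beta$. Induction and summation over $p$ finish the proof.
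\end{proof}

\subsection{Gram matrix of the certificate}
We need no small bound on the spectral norm of $F$ or on the norms of its rows. It is enough that $FF\He$ be entrywise small after subtracting a matrix of small spectral norm. This is where $L$ is replaced by $\sqrt L$.

\begin{lemma}\label{L:gram}
W.h.p., $FF\He=\Sigma+\Theta_0$ for Hermitian matrices with $\|\Sigma\|\lesssim\delta^2$ and $\|\Theta_0\|_\infty\lesssim V\ell h_*\psi_*$.
\end{lemma}

\begin{proof}
Relabel the indices batch by batch, and let $\E_{n-1}$ condition on all rows with earlier indices. The $\xi_n$ are then martingale differences. By \eqref{E:var}--\eqref{E:sup}, summed over the batches,
\[
\|\xi_n\|_\infty\lesssim Vh_*,\qquad\sum_n\nu_n\lesssim V,\qquad\Big\|\sum_n\nu_n\psi_n\psi_n\He\Big\|\lesssim Vh_*^2 .
\]
With $\zeta_n=\sum_{n'<n}\xi_{n'}\psi_{n'}\He\psi_n$,
\[
FF\He=\sum_n\|\psi_n\|^2\xi_n\xi_n\He+\sum_n(\xi_n\zeta_n\He+\zeta_n\xi_n\He).
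\]

Each entry of $\zeta_n$ is a martingale sum with $v\lesssim Vh_*^2\psi_*^2$ and $b\lesssim Vh_*\psi_*^2$. Since $\sqrt{V\ell}\,\psi_*\le\delta$, w.h.p.\ $\max_n\|\zeta_n\|_\infty\le\zeta_*$, where $\zeta_*$ is a constant multiple of $\sqrt{V\ell}\,h_*\psi_*$. Replace $\zeta_n$ by zero whenever $\|\zeta_n\|_\infty>\zeta_*$. The modified sequence is predictable and w.h.p.\ equals the original. Each entry of $\sum_n\xi_n\zeta_n\He$ is now a martingale sum with $v\lesssim V\zeta_*^2$ and $b\lesssim Vh_*\zeta_*$. Since $\sqrt{V\ell}\,h_*\le\delta$, its modulus is w.h.p.\ $\lesssim\sqrt{V\ell}\,\zeta_*\lesssim V\ell h_*\psi_*$.

For the first sum, let $\Sigma=\sum_n\|\psi_n\|^2\E_{n-1}\xi_n\xi_n\He$. Then $\|\Sigma\|\lesssim V\psi_*^2\le\delta^2$. After subtracting $\Sigma$, each entry is a martingale sum with $v\lesssim V^3h_*^2\psi_*^4$ and $b\lesssim V^2h_*^2\psi_*^2$. Its modulus is w.h.p.\ $\lesssim Vh_*\psi_*(\delta+\delta^2)$.
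\end{proof}

\subsection{Locating the seeds}

\begin{lemma}\label{L:loc}
Under the hypotheses of part (b), w.h.p.\ $K_i\subset\Omega_i$ and $\|(x_i)_{K_i^c}\|\le N^{-8}$ for all $i$.
\end{lemma}

\begin{proof}
By \eqref{E:b}, $\chi=\mu^4RP\ell\sqrt{L/N}$ is as small as we wish. Every estimate has rank at most one and at most $S$ nonzero rows. We show by induction that $\Delta_k=Z_k^\star-\tilde Z_k$ satisfies $\|\Delta_k\|\Fr\le\epsilon$ for all $k$. This holds initially. Condition on the earlier stages.

Each $\Delta_k$ has at most $2S$ nonzero rows, so $\|m_k\He\Delta_k\|\le\sqrt2\beta\epsilon$. Separating variance and mean gives, on an unused batch $\Gamma$,
\begin{equation}\label{E:res}
\sum_{n\in\Gamma}\E|r_n|^2\le\frac4P\big(R\epsilon^2+2R^2\beta^2\epsilon^2\big)\le\frac{12R\epsilon^2}P .
\end{equation}
The same bound holds if one source is left out of $r$.

If $z_n$ are independent vectors with $\sum_n\E\|z_n\|^2\le v$, then w.h.p.
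\begin{equation}\label{E:ts}
\Big\|\TS_v\{z_n\}-\sum_n\E z_n\Big\|\lesssim\sqrt{v\ell}.
\end{equation}
Indeed, truncation changes the mean by at most $\sqrt{v\ell}$, and Bernstein's inequality applies with $b=2\sqrt{v/\ell}$.

Let $c_1=10^{-3}$. We first prove that either version of step 1 gives
\begin{equation}\label{E:angle}
\sigma\|(I-\tilde h\tilde h\He)h\|\le c_1^2\epsilon .
\end{equation}

\emph{Step 1a.} Here $\sigma>10\epsilon$ and $\sigma\|(I-\tilde x\tilde x\He)x\|\le\|\Delta\|\Fr\le\epsilon$. So $\|\tilde x-\omega x\|\le1/7$ for some $|\omega|=1$. Clipping is nonexpansive and fixes $\omega Ux$, so $\|z-\omega x\|\le1/7$. Thus $z'=(I-mm\He)z$ has $|x\He z'|\ge1/2$.

By \eqref{E:rows} and \eqref{E:dual}, the means of the summands in $g$ add up to $\Delta\He z'$. Since $|\ac_n\He z|\le2\mu$, \eqref{E:res} bounds the sum of their second moments by $768V\psi_*^2\epsilon^2$. Now \eqref{E:ts} gives $\|g-\sigma(x\He z')h\|\lesssim\delta\epsilon$. Applying $I-\tilde h\tilde h\He$ proves \eqref{E:angle} for small $\delta$.

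\emph{Step 1b.} Here $\sigma\le12\epsilon$. The quantity being clipped is $o_n+\zeta_n$, where $o_n=a_n\He Z^\star\psi_n$ has modulus at most $r_*/2$, and $\zeta_n$ comes from the other sources and is independent of $a_n$. Without clipping, $G'$ would have mean $(I-mm\He)Z^\star$.

The map $\varphi(t)=t-\clip_{r_*}(t)$ is $1$-Lipschitz and vanishes for $|t|\le r_*$. Also $\E\,\varphi(\zeta_n)\ac_n=0$. Cauchy--Schwarz and $\E\,\ac_n\ac_n\He\preceq I$ therefore give
\[
\|\E\,\varphi(o_n+\zeta_n)\ac_n\|^2\le\E|\varphi(o_n+\zeta_n)-\varphi(\zeta_n)|^2\le\E|o_n|^2\Pr(|\zeta_n|>r_*/2)\le\frac{4\sigma^2h_*^2\,\E|\zeta_n|^2}{r_*^2}.
\]
By \eqref{E:dual} and \eqref{E:res}, clipping changes the mean of $G'$ by $O(\epsilon/C_1)$ in Frobenius norm. Hence
\begin{equation}\label{E:mean}
\|\E G'-Z^\star\|+\|\E G''-Z^\star\|\lesssim\epsilon(C_1^{-1}+\beta).
\end{equation}

For a fixed $B\in\C^{N\times L_i}$, let $A(B)$ be the maximum of $\|B\He\ac\|$ over the $N$ possible values of $\ac$. Bernstein's inequality, with $v\le4PLr_*^2\|B\|^2$, gives
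\begin{equation}\label{E:BG}
\|B\He(G''-\E G'')\|\lesssim r_*\big(\sqrt{PL\ell}\,\|B\|+P\ell\psi_*A(B)\big),
\end{equation}
and the same holds for $G'$. W.h.p.\ each row of $U$ is drawn $O(\ell)$ times. Then $\|\sum_n\ac_n\ac_n\He\|\lesssim N\ell$, because $\ac_n=(I-mm\He)a_n$. Moreover $\ac_n\He\ac=N\ind\{a_n=a\}-1$. These two facts yield
\[
\|G'\|\lesssim r_*\sqrt{NP\ell},\qquad A(G')\lesssim r_*NP\ell\psi_* .
\]
As $G'$ and $G''$ are independent, we may take $B=G'$ in \eqref{E:BG}. The resulting bound is $O(C_1^2\epsilon^2(\chi+\chi^2))$. In the version for $G'$, take $B=\E G''$, for which $\|B\|\lesssim\epsilon$ and $A(B)\lesssim\sqrt N\epsilon$. That bound is $O(C_1\epsilon^2\chi)$. Together with \eqref{E:mean},
\[
e_0:=\|(G')\He G''-\sigma^2hh\He\|\lesssim\epsilon^2\big(C_1^{-1}+\beta+C_1^2\chi\big).
\]
The second singular value of $(G')\He G''$ is at most $e_0$, so $\sigma^2\|(I-\tilde h\tilde h\He)h\|\le2e_0$. The left side of \eqref{E:angle} is thus at most $\sqrt{2e_0}$. Choosing $C_1$ large, and then $\beta$ and $\chi$ small, proves \eqref{E:angle}.

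\emph{Step 2.} Condition also on the rows in $\Gamma'\cup\Gamma''$. Lemma \ref{L:part} gives $\|d\|\le4$. The means of $\tilde\pi_nr_n\ac_n$ add up to $(I-mm\He)\Delta d$. In each coordinate, their second moments add up to at most $48Vh_*^2\epsilon^2$. So \eqref{E:ts} gives $\|u-Z^\star d\|_\infty\lesssim(\delta+\beta^2)\epsilon/\sqrt S$. On the union of the supports of $u^{(S)}$ and $Z^\star d$, the vector $u^{(S)}$ is a best $S$-term approximation of $u$. Hence
\begin{equation}\label{E:thr}
\|u^{(S)}-Z^\star d\|\le2\sqrt{2S}\,\|u-Z^\star d\|_\infty\le c_1\epsilon .
\end{equation}

If $\sigma\le c_1\epsilon$, the new error is at most $\sigma+16(4\sigma+c_1\epsilon)\le\epsilon/2$. Otherwise \eqref{E:angle} gives $\|\tilde h-\omega h\|\le\sqrt2c_1$ for some $|\omega|=1$. The real number $t=\tilde h\He d$ is at least $P\sum_{n\in\Gamma'''}|\clip_{h_*}(\psi_n\He\tilde h)|^2$. Clipping fixes $\omega\psi_n\He h$, so Lemma \ref{L:part} gives $\sqrt t\ge\frac12-2\sqrt2c_1\ge\frac14$. Furthermore,
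\[
Z^\star-Z^\star d\tilde h\He/t=Z^\star(I-\tilde h\tilde h\He)(I-d\tilde h\He/t).
\]
By \eqref{E:angle} and \eqref{E:thr}, the new error is at most $65c_1^2\epsilon+16c_1\epsilon\le\epsilon/2$. This completes the induction.

After $J$ stages, $\epsilon\le\sigma_-N^{-9}/2$. Rows of $\tilde Z$ outside $\Omega$ have norm at most $\epsilon$, so $K\subset\Omega$. For $j\notin K$ we have $\sigma|x_j|\le2\epsilon$, so $|x_j|\le N^{-9}$.
\end{proof}

\subsection{Union bound: Assembling the certificate}
The events used above fail with total probability $O(N^{3-10\alpha})\le N^{-\alpha}$. Assume that they hold. Lemma \ref{L:inj} gives injectivity. In part (b), Lemma \ref{L:loc} and \eqref{E:qhat} give $\|\hat q_i-q_i\|\le N^{-3}$, and in the other parts $\hat q_i=q_i$. The rest of the argument is deterministic, so the dependence of $K_i$ on the data causes no difficulty.

Summing \eqref{E:step} gives
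\[
\A_i^*(\lambda^0)=\sum_{p=1}^PW_{p-1}-mz\He+F,\qquad z=\sum_{p=1}^PW_{p-1}\He m,\qquad \|z\|\le8\beta .
\]
Its projection onto $T$ is $W_0-W_P$, and $\|W_P\|\Fr\le2^{2-P}\le N^{-3}$. By Lemma \ref{L:inj}, there is a $\lambda^1$ with $\|\lambda^1\|\le4\sqrt RN^{-3}$ such that, for every source, $\PT\A_i^*(\lambda^1)=W_P+(\hat q-q)h\He$. Put $\lambda=\lambda^0+\lambda^1$. Then
\[
\A_i^*(\lambda)=\hat qh\He+E,\qquad E=(F+B)-\PT(F+B),\qquad B=\A_i^*(\lambda^1)-mz\He .
\]
Every row of $B$ has norm at most $\delta'/\sqrt S$, where $\delta'=8\beta^2+4/N$. The formula for $\PT$ shows that
\[
E_\Omega=(I_\Omega-xx\He)(F+B)(I-hh\He),\qquad E_{\Omega^c}=(F+B)_{\Omega^c}.
\]
Lemma \ref{L:golf} now gives $\|E_\Omega\|\lesssim\delta+\delta'$ and $\|Eh\|_\infty\lesssim(\delta+\delta')/\sqrt S$. This proves part (c), and the first two conditions of \eqref{E:cert} in parts (a) and (b). Only the third condition remains.

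For part (a), Lemma \ref{L:gram} gives
\[
(F+B)(F+B)\He\preceq2\Sigma+2(\Theta_0+BB\He).
\]
Here $2\|\Sigma\|\le1/4$. Let $\Theta$ be the restriction of $8(\Theta_0+BB\He)$ to $\Omega^c\times\Omega^c$. Then
\[
S\|\Theta\|_\infty\lesssim\frac{\mu_u^2\mu_h\mu_{\max}RP\ell\,S\sqrt L}{N}+(\delta')^2,
\]
so $\|\Theta\|_\infty\le1/S=\tau^2$ by \eqref{E:a}.

For part (b), take $\Theta=0$. Since $(Vh_*/\mu_u)^2=RP\cdot Vh_*^2\le\delta^4N$, \eqref{E:sup} gives $\|\lambda\|\le N$. Therefore $\|E_{\Omega^c}\|^2\le\|\A_i^*(\lambda)\|\Fr^2\le N^3\le w/4$.

In both cases Lemma \ref{L:suff} applies, and the theorem is proved.\hfill$\blacksquare$

\end{document}
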